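\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OBJ}{\mathrm{OBJ}}
\newcommand{\KL}{\mathrm{KL}}

\title{\textbf{Learning-augmented online caching with bounded memory: tight bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

A storage system that caches $k$ pages must also store whatever its eviction strategy remembers about them. In this paper we determine how the quality of eviction depends on the size of this metadata, both with and without predictions.

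A request for a cached page is a \textit{hit}. Any other request is a \textit{miss}: the page is loaded and, if the cache is full, the strategy chooses a page to replace. Offline, it is optimal to replace the page whose next request is furthest away \cite{Belady}. The \textit{competitive ratio} compares the expected number of misses of an online strategy with this optimum, $\OPT$.

The classical strategies use very different amounts of memory. Random eviction remembers nothing and FIFO remembers one pointer; both have ratio $k$ \cite{RS, ST}. The Marker algorithm keeps one bit per page and has ratio $O(\log k)$, which is the best possible order \cite{Marker}.

In the \textit{learning-augmented} model of Lykouris and Vassilvitskii \cite{LV}, every request carries a prediction of the time at which its page will be requested next. Let $\eta$ be the total absolute error and $x=\eta/(k\cdot\OPT)$. The \textsc{BlindOracle} algorithm only consults the current predictions, and has ratio $O(1+x)$ \cite{Wei}. Skachkov, Ponomaryov, Dorn and Demin \cite{Source} obtained $O(1+\sqrt{x})$ with \textsc{AlternatingOracle}, which records its evictions but keeps no marks. They later reached the optimal order $\log(2+x)$ \cite{Followup}, with an algorithm that again tracks which cached pages have been requested.

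This raises the question of whether predictions can replace the marks, and what is lost if only a few marks can be kept. We answer it up to constant factors. With a constant number of words, the optimal dependence on $x$ is a cube root. Further memory does not improve the order of the ratio until there is enough of it to match the cube root without any predictions. As a special case we obtain the trade-off for classical randomized paging: with $m$ bits, the optimal ratio is $\Theta(k/m+\log k)$.

Section~\ref{Sect:Background} surveys earlier bounds and Section~\ref{Sect:Contribution} describes ours. Section~\ref{Sect:Statement} defines the model. Section~\ref{Sect:Alg} gives the algorithm and states the theorems. Section~\ref{Sect:Tools} develops the counting tools, Section~\ref{Sect:Upper} proves the upper bounds, and Section~\ref{Sect:Lower} proves the lower bounds. Section~\ref{Sect:Conclusion} lists what remains open.

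\section{Related Work}\label{Sect:Background}

Raghavan and Snir \cite{RS} studied memory as a resource for online algorithms, and showed that memoryless paging strategies cannot beat the ratio $k$. At the other extreme is the following result, where $H_k$ is the $k$-th harmonic number.

\begin{theorem}[\cite{Marker}]
The Marker algorithm is $2H_k$-competitive, and no randomized strategy has ratio below $H_k$.
\end{theorem}

Later work on memory concentrated on \textit{bookmarks}, the names of uncached pages that an $H_k$-competitive algorithm remembers \cite{BLNR, MN}, and on \textit{trackless} algorithms, which use no page names \cite{BL}. These restrictions still allow a mark on every cached page. We know of no earlier tight bound for the range between $\log k$ and $k$ bits.

With predictions, the bounds of \cite{LV} were improved by Rohatgi \cite{Rohatgi}, who also proved a lower bound of $\Omega(\log\min\{x/\log k,\,k\})$. They were improved further in \cite{Wei} and \cite{Source}. For unlimited memory the problem is now settled.

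\begin{theorem}[\cite{Followup}, special case]
For $x\ge 1$, the optimal randomized competitive ratio is
$$
\Theta\big(\log\min\{k,\,2+x\}\big).
$$
\end{theorem}

Other papers limit the number of predictions \cite{IKPP, SE} or their length \cite{Succinct}, while leaving the memory of the algorithm unrestricted. The usual methods for combining strategies \cite{Marker, BB} simulate their caches, so we cannot use them here.

We build on several earlier ideas. From \cite{Source} we take the separation of overestimates from underestimates, and the use of three kinds of victims: pages predicted to return late, overdue pages, and random pages. Mixing such rules at random and counting successful draws, with a weighted-median test and with windows of $k/2$ requests, appears in the analysis of \textsc{RankOracle} in \cite{Followup}. Our main lower bound uses the direct-sum method of information complexity, developed for set disjointness in \cite{BJKS, CKS}. The task hidden in it resembles missing item finding in data streams \cite{Stoeckl}.

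\section{Our Contribution}\label{Sect:Contribution}

Write $x=x^++x^-$, where $x^+$ accounts for predictions that are too late and $x^-$ for those that are too early. Consider trackless strategies that have $m$ bits of state and may read the current prediction of every cached page for free. We show that, once $m$ is at least a constant number of words, the optimal competitive ratio is
\begin{equation}\label{eq:main}
\Theta\Big(\min\Big\{(x^+)^{1/3},\ \frac{k}{m}\Big\}+\log\min\{k,\ 2+x\}\Big).
\end{equation}
One algorithm, \textsc{CompactOracle}, attains this bound without knowing the errors. Three consequences stand out.

First, a constant number of words suffices for the ratio $O(1+x^{1/3})$. This improves on the square root of \cite{Source} and needs no eviction history. The exponent $1/3$ remains optimal if page names and the entire eviction history are available for free.

Second, the logarithmic bound of \cite{Followup} requires nearly linear memory. For $x$ between a large constant and $k$, the ratio $O(\log x)$ takes $\Theta(k/\log x)$ bits. Only overestimates are responsible: the two kinds of error have the same cost with unlimited memory, but exponentially different costs with little memory.

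Third, for paging without predictions the optimal ratio is
$$
\Theta\Big(\frac km+\log k\Big),
$$
whether or not the strategy is trackless. In particular, $\Theta(k/\log k)$ bits are necessary and sufficient for the ratio $O(\log k)$.

We also consider strategies that must store, within their $m$ bits, every prediction they wish to use later. For $w$-bit predictions we obtain the ratio $O(k/m+\log\min\{k,w+x\})$, which is tight when $x^+\ge\max\{w,(k/m)^3\}$. Here even exact predictions leave a ratio of $\Omega(\sqrt{k/(m\log k)})$.

\section{Problem statement}\label{Sect:Statement}

The cache has $k\ge2$ slots and is initially empty. A page is loaded only when it is requested, and a page is evicted only to make room. The input consists of requests $\sigma(1),\dots,\sigma(T)$ and predictions $\omega(1),\dots,\omega(T)$. It is fixed independently of the random bits of the strategy. Let $\nu(t)$ be the time of the next request for $\sigma(t)$, or $T+1$ if there is none. Logarithms are binary.

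Predictions are integers with $t<\omega(t)\le t+2^w$, where the word size $w$ is at least $4\log k$. Put
$$
\eta^+=\sum_t\max\{\omega(t)-\nu(t),0\},\qquad \eta^-=\sum_t\max\{\nu(t)-\omega(t),0\},\qquad \eta=\eta^++\eta^-.
$$
Let $\OBJ$ be the number of misses of the strategy. It has \textit{ratio $\alpha$ at error $(x^+,x^-)$} if
$$
\E[\OBJ]\le\alpha\cdot\OPT+\beta
$$
for all inputs with $\eta^+\le x^+k\cdot\OPT$ and $\eta^-\le x^-k\cdot\OPT$, where $\beta$ does not depend on the input. We write $x=x^++x^-$.

We represent a cached page by the time $i$ of its latest request, and call $i$ an \textit{entry}. Its prediction is $\omega(i)$. An entry is \textit{removed} when its page is requested again or evicted, and every request creates a new entry. The \textit{table} lists the prediction of the entry in each slot. When entries are ranked, ties are broken by slot number.

An \textit{$m$-bit strategy} keeps a state in $\{0,1\}^m$ between requests. At time $t$ it reads this state, $t$, $\omega(t)$, the table, and fresh random bits. It learns which slot is hit, or that the request is a miss. It then chooses its next state and, if necessary, a victim. Computation within a step is unrestricted. There are two variants, which can be combined:
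\begin{itemize}
\item A \textit{table-free} strategy cannot read the table.
\item An \textit{informed} strategy can also read the names of the requested page and of the page in each slot, and a log giving the time, page and slot of every earlier miss.
\end{itemize}
For example, \textsc{BlindOracle} is a $0$-bit strategy, and \textsc{AlternatingOracle} is an informed $0$-bit strategy.

\section{Algorithm}\label{Sect:Alg}

\textsc{CompactOracle} has two components, \textsc{Sweeper} and \textsc{Ranker}. Both start when the cache first becomes full, and both observe the same real cache. Each works in its own sequence of phases. At every eviction, the algorithm applies one of four rules, each with probability $1/4$: the \textit{uniform rule}, which draws a uniformly random slot; the \textit{pool rule} and the \textit{chunk rule} of \textsc{Sweeper}; and the \textit{rank rule} of \textsc{Ranker}. A rule that is currently undefined is replaced by the uniform rule. A removed entry immediately leaves all sets maintained below.

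\textsc{Sweeper} (Algorithm~\ref{alg:Sweeper}) watches a small pool $S$ of entries at a time. It has integer parameters $\mu,s\in[1,k]$. The slots are divided into groups $1,\dots,\lceil k/\mu\rceil$ of size $\mu$, the last possibly smaller. These groups join the pool in turn. After group $b$ has joined, a pool entry from group $b'$ has \textit{weight} $b-b'+1$. Older entries are sparser and cost more bits to record, and the weights account for this.

\begin{algorithm}[h]
\caption{One phase of \textsc{Sweeper}}\label{alg:Sweeper}
\begin{algorithmic}[1]
\STATE $S\gets\emptyset$, $b\gets0$
\WHILE{$b<\lceil k/\mu\rceil$}
\IF{the total weight of $S$ is less than $\mu$}
\STATE $b\gets b+1$; add the current entries of group $b$ to $S$
\ELSE
\STATE Serve the next request; the pool rule draws from $S$ proportionally to weight
\ENDIF
\ENDWHILE
\STATE $L\gets$ the shortlist; form chunk $0$
\WHILE{$S\neq\emptyset$}
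\STATE Serve the next request; the pool rule is uniform on $S$, the chunk rule on the current chunk
\STATE If the current chunk $j$ has lost $2^j$ entries, replace it by chunk $j+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The \textit{shortlist} consists of the $s$ entries with the largest predictions. \textit{Chunk $j$} is formed from the $2^{j+1}-1$ entries with the largest predictions that remain in $L$. If too few remain, the chunk rule is undefined for the rest of the phase.

In the table-free version, the shortlist is instead a copy of a running list, which stores at most $s$ entries with their predictions. This list is maintained from time $1$. After request $t$ we delete the removed entry and all entries with prediction at most $t$, and insert the new entry. If there are now $s+1$ entries, we \textit{drop} the one with the smallest prediction.

\textsc{Ranker} (Algorithm~\ref{alg:Ranker}) uses only a few words. It evicts among the $r$ largest predictions, and doubles $r$ when misses accumulate before these predictions come due. It finishes by clearing the overdue entries. In a stage with parameter $r$, the \textit{top set} consists of the $\min\{r,k\}$ entries that currently have the largest predictions. At an eviction, it is taken just before the victim is drawn.

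\begin{algorithm}[h]
\caption{One phase of \textsc{Ranker}}\label{alg:Ranker}
\begin{algorithmic}[1]
\FOR{$r=1,2,4,\dots$, until a stage passes}
\STATE Draw $J$ uniformly from $\{1,\dots,r\}$
\STATE Run a \textit{stage}: serve requests until $2r$ evictions occur; the rank rule is uniform on the top set
\STATE Let $\theta$ be the smallest prediction in the top set at the $J$-th eviction
\STATE The stage \textit{passes} if $r\ge k$ or $\theta$ is at most the current time, and \textit{fails} otherwise
\ENDFOR
\STATE $O\gets$ the entries whose predictions are at most the current time
\WHILE{$O\neq\emptyset$}
\STATE Serve the next request; the rank rule is uniform on $O$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Thm:Upper}
There is an absolute constant $C$ for which the following hold. The strategies do not depend on $x^+$ or $x^-$, and $\beta=0$.
\begin{itemize}
\item[(a)] For $m\ge Cw$, some $m$-bit strategy has ratio
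$O\big(\min\{(x^+)^{1/3},k/m\}+\log\min\{k,2+x\}\big)$.
\item[(b)] For $m\ge Cw$, some table-free $m$-bit strategy has ratio $O\big(k/m+\log\min\{k,w+x\}\big)$.
\item[(c)] For $m\ge C\log k$, some $m$-bit strategy that uses no predictions has ratio $O(k/m+\log k)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{Thm:Lower}
The following hold for all $m\ge1$, even for strategies that depend on $x^+$ and $x^-$.
\begin{itemize}
\item[(a)] Every $m$-bit strategy has ratio
$$
\Omega\Big(\min\Big\{(x^+)^{1/3},\ \frac{k}{m+\log k}\Big\}+\log\min\{k,2+x\}\Big).
$$
\item[(b)] For informed strategies, the same bound holds with $(x^+/\log k)^{1/3}$ in place of $(x^+)^{1/3}$.
\item[(c)] Every informed table-free $m$-bit strategy has ratio $\Omega\big(\sqrt{k/(m\log k)}\big)$ at error $(0,0)$.
\end{itemize}
\end{theorem}

The two parts (a) give \eqref{eq:main}. Theorem~\ref{Thm:Upper}(c) and Theorem~\ref{Thm:Lower}(b), with $x^+$ sufficiently large, give the classical trade-off.

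\begin{corollary}
For $m\ge C\log k$, the optimal competitive ratio of randomized paging with $m$ bits of memory and no predictions is $\Theta(k/m+\log k)$. This holds for informed strategies as well.
\end{corollary}

The upper bound is proved as follows. A phase with $c$ new pages can have at most $c$ evicted pages absent at once, and the values of $c$ add up to $O(\OPT)$. We show that, with constant probability, a victim stays absent until the algorithm makes a definite kind of progress. The analysis of each component needs only a lower bound on the probability of its rules. Each analysis therefore bounds \emph{all} evictions of the combined algorithm, and we may take the better bound.

\section{Overlapping evictions}\label{Sect:Tools}

Fix the input. Let $I$ be an interval of requests after the cache has filled. Define $c(I)$ so that $k+c(I)$ distinct pages are either cached just before $I$ or requested in $I$. If $I'\subseteq I$, then $c(I')\le c(I)$. If $I$ contains an eviction, then $c(I)\ge1$.

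A set of evictions \textit{overlaps} if, for each of its victims $i$, the time $\nu(i)$ is later than the last of these evictions.

\begin{lemma}\label{Lem:Overlap}
An overlapping set of evictions in $I$ has size at most $c(I)$.
\end{lemma}
\begin{proof}
The victims are distinct pages among the $k+c(I)$ pages above. After the last of the evictions, all of them are absent, while $k$ of those pages are cached.
\end{proof}

An entry \textit{survives} a phase if it is present at the start, the phase is completed, and the entry is still present at the end.

\begin{lemma}\label{Lem:Phases}
Suppose that, given the history at the start of any phase, each entry survives it with probability at most $4/5$. Then the phases $I_1,I_2,\dots$ satisfy $\E\sum_ic(I_i)\le6\cdot\OPT$.
\end{lemma}
\begin{proof}
Let $o_i$ be the number of misses of Belady's algorithm in $I_i$. Let $\Phi_i$ be the number of pages in our cache but not in Belady's at the start of $I_i$. Both are zero if the phase does not exist, and $\Phi_1=0$. A requested page that we did not hold at the start of $I_i$ was either in Belady's cache then or loaded into it during $I_i$. Hence $c(I_i)\le\Phi_i+o_i$.

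Consider a page counted in $\Phi_{i+1}$. If it was in Belady's cache at some point of $I_i$, then Belady's algorithm evicted it in $I_i$. Otherwise it was not requested, so it was counted in $\Phi_i$ and its entry survived. Thus $\E\Phi_{i+1}\le\E o_i+\frac45\E\Phi_i$. Summing gives $\E\sum_i\Phi_i\le5\cdot\OPT$.
\end{proof}

We will declare certain evictions to be \textit{successes}. Suppose that membership in a class of evictions is determined by the input and the history before the victim is drawn. If each member succeeds with conditional probability at least $p$, then the expected size of the class is at most $1/p$ times the expected number of successes. The next two lemmas supply the tests that we use most often.

\begin{lemma}\label{Lem:Window}
A \emph{window} is an interval of at most $\lceil k/2\rceil$ time steps. Call an eviction in it a success if the victim is not requested again in the window. The uniform rule succeeds with probability at least $1/2$, and the successes in one window overlap.
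\end{lemma}
\begin{proof}
At most $k/2$ requests of the window follow the eviction. Overlap holds by definition.
\end{proof}

\begin{lemma}\label{Lem:Shrink}
Let $A$ be a set of present entries that gains no elements during an interval $I$. An eviction in $I$ has \emph{level} $j$ if $2^j\le|A|<2^{j+1}$ just before it. Call it a success if its victim is among the $2^j$ entries of $A$ with the largest $\nu$. A uniform draw from $A$ succeeds with probability at least $1/2$, and there are at most $\min\{c(I),2^j\}$ successes of level $j$.
\end{lemma}
\begin{proof}
The probability bound is immediate. Before a successful victim is requested again, all entries of $A$ outside the selected $2^j$ have been removed, as has the victim itself. At that point $|A|<2^j$. So the successes of level $j$ overlap, and Lemma~\ref{Lem:Overlap} applies. Each of them also decreases $|A|$, so there are at most $2^j$.
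\end{proof}

Put $f(c,n)=c\log(2+n/c)$ and $f(0,n)=0$. Splitting the sum at $2^j=c$ gives
\begin{equation}\label{eq:levels}
\sum_{j\ge0:\ 2^j\le n}\min\{c,2^j\}=O(f(c,n)).
\end{equation}
The function $f$ is concave, positively homogeneous, and nondecreasing in each argument. Thus, under the hypothesis of Lemma~\ref{Lem:Phases}, any random numbers $n_i\in[0,k]$ satisfy
\begin{equation}\label{eq:jensen}
\E\sum_if(c(I_i),n_i)=O\Big(\OPT\cdot\log\min\Big\{k,\ 2+\frac{\E\sum_in_i}{\OPT}\Big\}\Big).
\end{equation}
The initial filling of the cache costs at most $\OPT$, so from now on we count only evictions.

\section{Mixing Strategies}\label{Sect:Upper}

We begin with \textsc{Sweeper}.

\begin{lemma}\label{Lem:Sweeper}
Suppose that the uniform, pool and chunk rules are each applied with conditional probability at least $1/4$ at every eviction. Then, with either version of the shortlist,
$$
\E[\OBJ]=O\Big(\frac k\mu+\log\min\Big\{k,\ \frac ks(2+x)\Big\}\Big)\cdot\OPT.
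$$
\end{lemma}
\begin{proof}
In a completed phase every slot contributes an entry to $S$, and $S$ ends empty. Hence no entry survives a phase, and Lemma~\ref{Lem:Phases} applies. Fix a phase $I$ and put $c=c(I)$.

\textit{The first loop.} A group joins only when the weight of $S$ is below $\mu$. The old weights then at most double, and the group adds at most $\mu$. So at each eviction the weight lies in $[\mu,3\mu)$.

Order $S$ by decreasing $\nu$, and call the eviction a success if the victim is in the shortest prefix of weight at least $\mu$. This has probability at least $1/12$. Before such a victim is requested again, all entries after it in the order have been removed. The entries before it weigh less than $\mu$, so $b$ has increased by then. The successes with a given value of $b$ therefore overlap. There are at most $ck/\mu$ successes in the loop, and the first loops of all phases cost $O(k/\mu)\cdot\OPT$ in expectation.

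\textit{The second loop.} Suppose that it starts after request $t_0$. Let $I'$ be the previous phase and $c'=c(I')$. For the first phase, let $I'$ be the initial filling and $c'=0$.

Call an entry \textit{recent} if it is present at some moment between the start of $I'$ and the start of the loop. Call it \textit{inaccurate} if $|\omega-\nu|>k$. Let $N$ be the number of recent inaccurate entries. No entry survives a phase, so each entry is recent for at most three phases. The values of $N$ thus sum to at most $3\eta/k$.

Consider an eviction at time $t$ in the loop. Let $c_t$ be the value of $c(\cdot)$ for the part of $I$ up to and including $t$. Let $\rho$ be the least power of two greater than $N+c'+c_t$. If $4\rho\le s$, let $\theta$ be the $3\rho$-th largest prediction in the cache after request $t_0$. All these quantities are determined before the victim is drawn. There are three cases.

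\begin{enumerate}
\item \textit{$4\rho>s$, or else $t>\theta+k$.} We claim that $|S|\le4\rho k/s$. This is clear if $4\rho>s$. Otherwise, each entry of $S$ was present after request $t_0$ and has $\nu>\theta+k$. It is therefore inaccurate or has a prediction above $\theta$, which gives $|S|<4\rho$. We use the test of Lemma~\ref{Lem:Shrink} for $S$.

\item \textit{$4\rho\le s$ and $|t-\theta|\le k$.} For each value of $\rho$, this range of times splits into at most five windows. We use the test of Lemma~\ref{Lem:Window}. Since $c_t<\rho$, each window has at most $\min\{c,\rho\}$ successes with this value of $\rho$.

\item \textit{$4\rho\le s$ and $t<\theta-k$.} Call an entry \textit{high} if its prediction is at least $\theta$. Fewer than $\rho$ recent high entries are removed before time $t$. Indeed, at most $N$ of them are inaccurate. The others have $\nu>t$, so they were evicted, and these evictions overlap. Lemma~\ref{Lem:Overlap}, applied in each of the two phases, bounds their number by $c'+c_t$.

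Next, the shortlist contained at least $3\rho$ high entries. With the table this is immediate. In the running list, no high entry expires by time $t_0$, and every entry present after request $t_0$ was inserted since the start of $I'$. If no high entry was dropped in this period, then all high entries of the cache are listed. Otherwise, the list held $s$ high entries just after the last such drop, and at least $s-\rho\ge3\rho$ of them remain.

Consequently $L$ has held at least $2\rho$ high entries throughout the loop so far. Every chunk $j$ with $2^j\le\rho$ could therefore be formed when needed, and consisted of high entries. Chunk $\log\rho$ cannot have ended, since that takes $\rho$ removals. So the current chunk exists and its index satisfies $2^j\le\rho$. We use the test of Lemma~\ref{Lem:Shrink} for this chunk, whose level is $j$ throughout its lifetime.
\end{enumerate}

In each case the eviction succeeds with probability at least $1/8$. Since $\rho\le2(N+c'+c)$, inequality \eqref{eq:levels} bounds the successes of the loop by $O(f(c,n))$, where
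$$
n=\min\{k,\ 8(N+c'+c)k/s\}.
$$
The expected sum of $n$ over all phases is $O((k/s)(1+x))\cdot\OPT$. Now apply \eqref{eq:jensen}.
\end{proof}

Unlike \textsc{Sweeper}, \textsc{Ranker} cannot check that all initial entries have been removed. The random choice of $J$ takes the place of this check. In the next three lemmas, phases are those of \textsc{Ranker} in a run of \textsc{CompactOracle}. We use the fact that $J$ does not affect its own stage. Given the history before $J$ is drawn, it is independent of all evictions of that stage.

\begin{lemma}\label{Lem:Survival}
The phases of \textsc{Ranker} satisfy the hypothesis of Lemma~\ref{Lem:Phases}.
\end{lemma}
\begin{proof}
Let $\pi$ be the probability that a given initial entry $a$ survives. Let $X$ be the number of stages of the phase in which $a$ is in the top set at the $J$-th eviction. If $a$ survives, then $X\ge1$. Otherwise the passing stage would have $r<k$ and $\omega(a)\le\theta$, and $a$ would be placed in $O$.

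By the independence of $J$, $\E X$ is the expected sum of $1/r$ over those evictions that are among the first $r$ of their stage and have $a$ in the top set. Each of these evicts $a$ with probability at least $1/(4r)$. An entry is evicted at most once, so
$$
\pi\le\E X\le4\Pr[a\text{ is evicted in the phase}]\le4(1-\pi).
$$
Hence $\pi\le4/5$.
\end{proof}

For the analysis, fix $\varepsilon=2^{-10}$ and a power of two $d\ge16$. Call an entry \textit{inflated} if $\omega-\nu>dk$, and \textit{sound} otherwise. A stage $I$ with parameter $r$ is \textit{bad} if it is completed, fails, and has $c(I)\le\varepsilon r/d$. The next lemma shows that making a stage likely to be bad takes about $rd$ inflated entries. Each has error above $dk$, while $c(I)$ is of order at most $r/d$. These three factors of $d$ produce the cube root.

\begin{lemma}\label{Lem:Stage}
Condition on the history before a stage with parameter $r$. Let $Z$ be the number of creations and removals of inflated entries during the stage. Then
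$$
\Pr[\text{the stage is bad}]\le\frac14+\frac{16\,\E Z}{rd}.
$$
\end{lemma}
\begin{proof}
Put $\ell=r/d$. A bad stage has $r<k$ and $\varepsilon\ell\ge1$, so assume both. Then $\ell$ is an integer and $16$ divides $r$. Let $G$ be the event that the stage $I$ is completed with $c(I)\le\varepsilon\ell$. On $G$, every overlapping set of its evictions has size at most $\varepsilon\ell$.

We will select some evictions as \textit{trials}, always before their victims are drawn. If each trial succeeds with conditional probability at least $1/32$, then for any $n\ge\ell$,
\begin{equation}\label{eq:trials}
\Pr[\text{$n$ trials occur and at most $2\varepsilon n$ of the first $n$ succeed}]\le2^{2\varepsilon n}e^{-n/64}\le\frac1{100}.
\end{equation}
The first inequality holds because $2^{-\#\text{successes}}(1-1/64)^{-\#\text{trials}}$ is a supermartingale.

Let $u_j$ be the time of the $j$-th eviction of the stage, and $\theta_j$ the smallest prediction in the top set at that eviction. Call $j\le r$ \textit{far} if $\theta_j>u_r+dk$. Call $j\le r$ \textit{honest} if at least half of its top set is sound, and \textit{dishonest} otherwise.

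\textit{Step 1: the second half of the stage is long.} Split the $dk$ steps after $u_r$ into at most $2d$ windows. The trials are the evictions of the stage in these windows, with the test of Lemma~\ref{Lem:Window}. If $G$ holds and $u_{2r}\le u_r+dk$, then there are $r$ trials and at most $2d\varepsilon\ell=2\varepsilon r$ successes. By \eqref{eq:trials}, this has probability at most $1/100$. Outside this event, a bad stage has a far index $J$. By the independence of $J$,
\begin{equation}\label{eq:far}
\Pr[\text{bad}]\le\frac1{100}+\frac1r\,\E\big[\mathbf 1_G\cdot\#\{\text{far indices}\}\big].
\end{equation}

\textit{Step 2: few honest indices are far.} Fix $j\le r$. If $j$ is honest, let $A$ be the $r/2$ highest-ranked sound entries at that eviction. The trials are the honest indices in $[j,r]$ at which at least $r/4$ entries of $A$ are still present. A trial succeeds if its victim is sound and has prediction at least $\theta_j$. In a trial, the $r/4$ highest-ranked sound entries belong to the top set and have predictions at least $\theta_j$. So the probability of success is at least $1/16$.

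Suppose that $G$ holds and $j$ is honest and far. Every sound entry with prediction at least $\theta_j$ then has $\nu>u_r$. Up to time $u_r$, none of these entries is requested, and at most $\varepsilon\ell\le r/4$ are evicted. Hence all honest indices in $[j,r]$ are trials, and at most $\varepsilon\ell$ succeed. By \eqref{eq:trials}, the probability that this happens with at least $\ell$ honest indices in $[j,r]$ is at most $1/100$. Summing over $j$, and counting the last $\ell$ honest indices separately, we get
\begin{equation}\label{eq:honest}
\E\big[\mathbf 1_G\cdot\#\{\text{far honest indices}\}\big]\le\ell+\frac r{100}.
\end{equation}

\textit{Step 3: dishonest indices use up inflated entries.} Divide the dishonest indices, in order, into batches of $\ell$. There are at most $d$ full batches and fewer than $\ell$ remaining indices. A \textit{change} is a creation or removal of an inflated entry. A full batch is \textit{quiet} if fewer than $r/16$ changes occur from its first eviction through its last. At most $16Z/r$ full batches are not quiet.

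Just before the first eviction of a batch, let $A$ be the $r/2$ highest-ranked inflated entries. Let $A'$ be the $r/4$ of them with the largest $\nu$. The trials are the evictions of the batch that are preceded by fewer than $r/16$ changes since the batch began. A trial succeeds if its victim is in $A'$.

At a dishonest index, the top set contains the $r/2$ highest-ranked inflated entries. Each change displaces at most one entry of $A$ from these positions. So in a trial the top set contains at least $3r/16$ entries of $A'$, and the probability of success is at least $3/64$.

In a quiet batch, all $\ell$ evictions are trials. No page of $A'$ is requested during the batch, since all $r/4$ entries of $A\setminus A'$ would have been removed first. The successes therefore overlap. By \eqref{eq:trials}, the probability that $G$ holds and a given batch is full and quiet is at most $1/100$. Thus
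\begin{equation}\label{eq:dishonest}
\E\big[\mathbf 1_G\cdot\#\{\text{dishonest indices}\}\big]\le\ell\Big(1+\frac d{100}+\frac{16\,\E Z}r\Big).
\end{equation}

Substituting \eqref{eq:honest} and \eqref{eq:dishonest} into \eqref{eq:far} gives $\Pr[\text{bad}]\le 3/100+2/d+16\,\E Z/(rd)$. Since $d\ge16$, the lemma follows.
\end{proof}

\begin{lemma}\label{Lem:Ranker}
\textsc{CompactOracle} satisfies
$$
\E[\OBJ]=O\big((x^+)^{1/3}+\log\min\{k,2+x^-\}\big)\cdot\OPT.
$$
\end{lemma}
\begin{proof}
Let $\Sigma$ be the sum of $r$ over all stages that are started. For a fixed input it is bounded, and the stages contain at most $2\Sigma$ evictions. Each stage either is the first of its phase or follows a failed stage with half its parameter. Hence
$$
\Sigma\le\#\{\text{phases}\}+2\sum_{\text{failed stages}}r.
$$
Every completed phase contains an eviction, so there are at most $1+\sum_ic(I_i)$ phases. In phase $I_i$, the failed stages that are not bad have $r<d\,c(I_i)/\varepsilon$. Their parameters are distinct powers of two, and so sum to at most $2d\,c(I_i)/\varepsilon$.

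There are at most $\eta^+/(dk)$ inflated entries, each created once and removed at most once. By Lemma~\ref{Lem:Stage},
$$
\E\sum_{\text{bad stages}}r\le\frac{\E\Sigma}4+\frac{32\eta^+}{kd^2}.
$$
Together with Lemmas~\ref{Lem:Phases} and~\ref{Lem:Survival}, this gives
$$
\E\Sigma\le O(d)\cdot\OPT+\frac{\E\Sigma}2+\frac{64x^+}{d^2}\cdot\OPT.
$$
Choosing $d=\Theta(1+(x^+)^{1/3})$ yields $\E\Sigma=O(1+(x^+)^{1/3})\cdot\OPT$.

It remains to count the evictions in the final loop of each phase $I_i$. Its first $k$ steps form at most two windows, with at most $2c(I_i)$ successes. After these steps, every entry of $O$ has $\nu-\omega>k$. Let $n_i\le k$ be the number of entries with this property that were placed in $O$. By Lemma~\ref{Lem:Shrink} and \eqref{eq:levels}, the rest of the loop has $O(f(c(I_i),n_i))$ successes. In both parts an eviction succeeds with probability at least $1/8$. The sets $O$ of different phases are disjoint, so $\sum_in_i\le\eta^-/k$. Now apply \eqref{eq:jensen}.
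\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
We first count the memory. \textsc{Ranker} stores $r$, $J$, an eviction counter, $\max\{\theta-t,0\}$, and $|O|$. Every new prediction lies in the future, so $O$ always consists of the $|O|$ entries with the smallest predictions. This takes $O(w)$ bits.

Given $b$, the pool is a set of slots of total weight below $3\mu$, and at most $\mu$ slots have any given weight. The number of such sets is at most
$$
2^{3\mu}\sum_{S}2^{-\mathrm{weight}(S)}\le2^{3\mu}\prod_{a\ge1}(1+2^{-a})^\mu\le(8e)^\mu<2^{5\mu},
$$
where the sum is over all subsets of the first $b$ groups. So $b$ and $S$ take $O(\mu+\log k)$ bits. The current chunk is a prefix of $L$ in the order of predictions, and is specified by its index and size.

Take $\mu=\min\{k,\lfloor m/C'\rfloor\}$ for a large constant $C'$, and let $C$ be sufficiently large.

For (a), take $s=\lceil\mu^2/k\rceil$. The slots of $L$ can be stored in $O(s\log(ek/s))=O(\mu+\log k)$ bits, so the whole state fits in $m$ bits. Since $\log(k/s)\le2\log(k/\mu)$, Lemma~\ref{Lem:Sweeper} gives the ratio $O(k/m+\log\min\{k,2+x\})$. Lemma~\ref{Lem:Ranker} holds for the same algorithm, and we take the smaller bound.

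For (b), omit \textsc{Ranker} and use the running list with $s=\lceil\mu/w\rceil$. The list and its copy $L$ take $O(sw)=O(\mu+w)$ bits: the list stores predictions relative to the current time, and $L$ needs only the order of its entries. Now apply Lemma~\ref{Lem:Sweeper} with $k/s\le wk/\mu$.

For (c), use the pool rule alone. With $s=1$, only the first case of the proof of Lemma~\ref{Lem:Sweeper} occurs, and that proof then uses neither the predictions nor the other rules.
\end{proof}

\section{Lower Bounds}\label{Sect:Lower}

Our first two constructions use $k+c$ pages, where $1\le c\le k$. A \textit{roll call} requests all these pages in a fixed order. A \textit{segment} consists of a roll call followed by requests that avoid some set $D$ of $c$ pages. The input consists of $n$ independently drawn segments and a final roll call with exact predictions.

Each roll call forces at least $c$ misses. Conversely, once the cache is full, $c$ misses suffice offline for the first $k$ requests of a roll call, $c$ for its remainder, and $c$ for the rest of the segment. Therefore
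$$
nc\le\OPT\le k+3c(n+1).
$$
Suppose that the two errors of every segment are at most $x^+kc$ and $x^-kc$, and that a strategy has at least $\lambda c$ expected misses per segment. Averaging over the inputs and letting $n\to\infty$ shows that its ratio at error $(x^+,x^-)$ is at least $\lambda/3$.

We start with the logarithmic term. The halving construction is essentially that of \cite{Followup}. We include it because we need it for either sign of the error.

\begin{lemma}\label{Lem:Log}
Every online strategy, regardless of its memory, has ratio $\Omega(\log\min\{k,2+x\})$.
\end{lemma}
\begin{proof}
Let $\ell$ be the largest integer with $2^\ell\le k$ and $24^\ell\le\max\{1,x^+,x^-\}$. Every ratio is at least $1$, so assume $\ell\ge1$. Take $c=1$ and fix a set $A_0$ of $2^\ell$ pages. After the roll call come $\ell$ rounds. In round $j$, draw a uniformly random half $A_j$ of $A_{j-1}$. Request the pages outside $A_0$ in a fixed order, and then those of $A_0\setminus A_j$. Thus $D=A_\ell$.

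Pages outside $A_0$ are requested at fixed times, and are predicted exactly. If $x^-\ge x^+$, predict $t+1$ for every request $t$ to $A_0$. Otherwise predict the end of the next roll call. All errors then have the chosen sign, and their sum in a segment is at most $2^\ell(\ell+1)(\ell+2)(k+1)\le24^\ell k$.

The predictions reveal nothing about future halves. So the page absent at the start of a round is requested in that round with probability at least $1/2$, and we may take $\lambda=\ell/2$.
\end{proof}

The main construction has a further integer parameter $d\ge1$. Choose $D$ uniformly at random. After the roll call come $d$ \textit{blocks}. In each block, every page outside $D$ is selected independently with probability $1/2$, and the selected pages are requested in uniformly random order.

If the segment starts at time $t_0+1$, all its requests carry the prediction $t_0+(d+2)(k+c)$. This is never earlier than the end of the next roll call. So there are no underestimates, and the error of the segment is at most
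\begin{equation}\label{eq:error}
(d+1)(d+2)(k+c)^2\le24d^2k^2.
\end{equation}
During the blocks the table is constant. To stop missing, the strategy must find and evict the pages of $D$ using its own memory.

\begin{lemma}\label{Lem:Info}
There is an absolute constant $\delta>0$ with the following property. If $d(m+c+\log k)\le\delta k$, then every $m$-bit strategy has at least $cd/8$ expected misses in a segment. The same holds for informed strategies if $d(m+c\log k)\le\delta k$.
\end{lemma}
\begin{proof}
Condition on the history through the roll call. Generate $D$ as $D'\cup\{p\}$, where $D'$ is a uniform set of $c-1$ pages and $p$ is uniform among the other $k+1$ pages. Call the first $cd$ evictions in the blocks \textit{early}. Let $F$ be the event that $p$ is absent after the roll call or is the victim of an early eviction. We will show that $\Pr[F]\le1/2$.

This suffices. If more than $cd$ evictions occur with probability at least $1/4$, we are done. Otherwise $p$ stays cached through all blocks with probability at least $1/4$. At the start of each block, the expected number of cached pages of $D$ is then at least $c/4$. Equally many pages outside $D$ are absent, and each is requested in the block with probability $1/2$. This gives $cd/8$ expected misses.

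\textit{A reference experiment.} Fix $D'$. In the reference experiment $P$, the blocks avoid only $D'$, so that $p$ behaves like any other page. Let $V$ be the set of slots that do not hold a page of $D'$ after the roll call. They hold no such page later either. For $v\in V$, let $X_{j,v}$ indicate that the page in slot $v$ at the start of block $j$ is selected for that block. Given the past, the $X_{j,v}$ are independent fair bits.

Define a \textit{snapshot} $Y_j$ after block $j$, with $Y_0$ taken after the roll call. If $cd$ evictions have already occurred in the blocks, then $Y_j=\bot$. Otherwise $Y_j$ records the state of the strategy, the time, the number of these evictions, and the slots holding pages of $D'$. For an informed strategy it also records the log.

Given the past, the joint law of $(X_{j,v})_{v\in V}$, of $Y_j$, and of the slots of the early evictions in block $j$ depends only on $Y_{j-1}$. This is trivial if $Y_{j-1}=\bot$. For an informed strategy, any other snapshot determines the entire configuration. For a strategy that is not informed, configurations with the same snapshot differ by a renaming of pages that preserves $D'$. Such a renaming affects neither the strategy nor the distribution of a block. In particular, the snapshots form a Markov chain.

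Let $H$ be the entropy of $(Y_1,\dots,Y_d)$ under $P$. We measure entropy and divergence in nats. If the strategy is not informed, then $Y_j$ has at most $1+2^{m+c}(k+2)^2$ possible values given $Y_{j-1}$, because the set of slots holding pages of $D'$ only shrinks. If it is informed, the whole sequence is specified by the index of the first $\bot$, at most $d$ states and block lengths, and fewer than $cd$ log records of $O(\log k)$ bits each. In both cases, the hypothesis gives $H=O(\delta k)$.

\textit{A typical slot has little influence.} Let $K_j(y)$ be the law of $Y_j$ given $Y_{j-1}=y$. Let $K_j^v(y)$ be its law given also $X_{j,v}=0$. Under the latter conditioning, let $e_j^v(y)$ be the probability of an early eviction from slot $v$ in block $j$. Put
$$
g_j^v(y)=\KL\big(K_j^v(y)\,\|\,K_j(y)\big)+e_j^v(y),\qquad \Gamma_v=\sum_{j=1}^dg_j^v(Y_{j-1}).
$$
Since the bits are fair and independent,
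$$
\sum_{v\in V}\KL\big(K_j^v(y)\,\|\,K_j(y)\big)\le2\sum_{v\in V}I(X_{j,v};Y_j\mid Y_{j-1}=y)\le2H(Y_j\mid Y_{j-1}=y).
$$
Also, $e_j^v(y)$ is at most twice the corresponding probability without conditioning on $X_{j,v}$. There are at most $cd$ early evictions, so
\begin{equation}\label{eq:info}
\sum_{v\in V}\E_P\Gamma_v\le2H+2cd.
\end{equation}

\textit{Omitting the requests to one slot.} Fix $v\in V$. Let $P^v$ be the experiment in which each successive block is drawn conditionally on $X_{j,v}=0$. Let $\tau$ be the first $j$ such that $\sum_{i\le j}g_i^v(Y_{i-1})>1/50$, or $d+1$ if there is none. Whether $j<\tau$ is determined before $Y_j$ is drawn.

Let $\widetilde P$ generate snapshots by $K_j^v$ for $j<\tau$ and by $K_j$ afterwards. The chain rule gives $\KL(\widetilde P\|P)\le1/50$ for the laws of the snapshots. By Pinsker's inequality, their total variation distance is at most $1/10$. The variable $\tau$ has the same law under $P^v$ and $\widetilde P$. Hence, by Markov's inequality,
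$$
P^v[\tau\le d]\le P[\tau\le d]+\frac1{10}\le50\,\E_P\Gamma_v+\frac1{10}.
$$
Under $P^v$, the probability of an early eviction from $v$ in a block $j<\tau$ is at most $\E\sum_{j<\tau}e_j^v(Y_{j-1})\le1/50$.

If $p$ occupies slot $v$ after the roll call, then the real experiment agrees with $P^v$ through the first block that evicts from $v$. So $p$ is evicted early with probability at most $50\,\E_P\Gamma_v+3/25$. At most $c$ choices of $p$ are initially absent. Averaging over $p$ and using \eqref{eq:info}, we obtain
$$
\Pr[F]\le\frac{c+100(H+cd)}{k+1}+\frac3{25}=O(\delta)+\frac3{25}.
$$
This is at most $1/2$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}(a) and (b)]
For (a), let $d$ be the largest integer such that
$$
d\le\frac{\delta k}{2(m+\log k)}\qquad\text{and}\qquad\frac{96d^3}{\delta}\le x^+.
$$
If $d=0$, then Lemma~\ref{Lem:Log} already gives the claim. Otherwise take $c=\lfloor\delta k/(2d)\rfloor\ge1$. Lemma~\ref{Lem:Info} applies. Since $c\ge\delta k/(4d)$, the error \eqref{eq:error} is at most $x^+kc$. The ratio is therefore at least $d/24$, and we combine this with Lemma~\ref{Lem:Log}.

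For (b), replace the second condition by $96d^3\log k\le\delta x^+$ and take $c=\lfloor\delta k/(2d\log k)\rfloor\ge1$. All the predictions used satisfy $\omega(t)-t\le k^4\le2^w$.
\end{proof}

Finally, we show that without the table even exact predictions cannot make up for small memory. The construction announces the unused pages during a stretch with no misses, when the strategy cannot act on the announcement.

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}(c)]
Let $d=\lfloor\gamma\sqrt{k/(m\log k)}\rfloor$ for a small constant $\gamma>0$. We may assume $d\ge8$. Put
$$
c=8dm,\qquad g=\lfloor k/c\rfloor-1,\qquad q=cd/g.
$$
Then $c\ge64$, $cd\le k$, and $q\le16\gamma^2c/\log k$.

Fix disjoint sets of pages $U$ and $U'$ of sizes $k$ and $c$. For each segment, draw uniformly random disjoint subsets $B_0,\dots,B_g$ of $U$, each of size $c$. The segment begins with $k+1$ passes through $U$ in a fixed order. It continues with $d$ identical rounds. A round requests $B_1,\dots,B_g$, then the rest of $U\setminus B_0$, then $U'$, each in increasing order. The input consists of $n$ such segments, so $\OPT\le k+2cn$. All predictions are exact, and they satisfy $\omega(t)-t\le k^4$. It suffices to prove that a segment has at least $cd/8$ expected misses.

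The sets $B_i$ first affect the input through the predictions of the last pass. Condition on the history before that pass, and fix all random bits of the strategy. If the cache is not $U$ at this point, then each of the first $k$ passes had a miss, and we are done. Otherwise the last pass has no misses.

Let $F$ be the event that the rounds have fewer than $cd/4$ misses. We show that $\Pr[F]\le1/2$. Let $W$ be the set of pages evicted in the rounds. On $F$, some round has fewer than $c/4$ misses, so it starts with fewer than $c/4$ pages of $B_0$ in the cache. Hence $|B_0\setminus W|<c/4$.

Draw $i$ uniformly from $\{1,\dots,g\}$. Let $F'$ be the event that $F$ holds and at most $q$ misses in the rounds have their requested page or their victim in $B_i$. Markov's inequality gives $\Pr[F']\ge\Pr[F]/2$.

Now fix $i$, the union $B_0\cup B_i$, and all other sets $B_j$. There remain $\binom{2c}{c}$ equally likely choices of $B_0$. A choice for which $F'$ holds is determined by the following data:
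\begin{itemize}
\item the state before the first round and after each pass through $B_i$, which takes $(d+1)m\le c/4$ bits;
\item the log records of the misses on $B_i$, which take $O(q\log k)\le c/4$ bits for small $\gamma$;
\item the symmetric difference of $B_0$ and $W\cap(B_0\cup B_i)$.
\end{itemize}
Indeed, the other requests of the rounds and their predictions do not depend on the choice. So the first two items allow us to simulate them and recover $W$, and the third then gives $B_0$.

The symmetric difference has size at most $c/4+q\le c/3$. By the entropy bound for binomial sums, it has at most $2^{1.31c}$ possible values. Consequently
$$
\Pr[F']\le\frac{2^{1.81c}}{\binom{2c}{c}}\le(2c+1)2^{-0.19c}\le\frac14,
$$
and $\Pr[F]\le1/2$, as required.
\end{proof}

\section{Conclusion}\label{Sect:Conclusion}

For trackless strategies that can read the current predictions, we determined the optimal competitive ratio, up to constant factors, as a function of the cache size, the memory, and the two one-sided errors. The same analysis gives the trade-off between memory and competitiveness for classical randomized paging.

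Our results leave the following questions open:
\begin{itemize}
\item With exact predictions and no table, the optimal ratio lies between $\Omega(\sqrt{k/(m\log k)})$ and $O(k/m+\log w)$. What is the correct power of $k/m$?
\item For informed strategies, the cube-root terms of our bounds differ by a factor of $(\log k)^{1/3}$. Can page names or the eviction history save this factor?
\item With exact predictions, \textsc{CompactOracle} is optimal only up to a constant factor. How much memory is needed to keep \eqref{eq:main} while matching $\OPT$ exactly in this case?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Succinct} A. Antoniadis, J. Boyar, M. Eli\'a\v{s}, L. M. Favrholdt, R. Hoeksma, K. S. Larsen, A. Polak, and B. Simon. Paging with succinct predictions. In \textit{ICML}, 2023.

\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \textit{Journal of Computer and System Sciences}, 68(4), 2004.

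\bibitem{BL} W. Bein and L. L. Larmore. Trackless online algorithms for the server problem. \textit{Information Processing Letters}, 74, 2000.

\bibitem{BLNR} W. Bein, L. L. Larmore, J. Noga, and R. Reischuk. Knowledge state algorithms. \textit{Algorithmica}, 60, 2011.

\bibitem{Belady} L. A. Belady. A study of replacement algorithms for a virtual-storage computer. \textit{IBM Systems Journal}, 5(2), 1966.

\bibitem{BB} A. Blum and C. Burch. On-line learning and the metrical task system problem. \textit{Machine Learning}, 39(1), 2000.

\bibitem{CKS} A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. In \textit{CCC}, 2003.

\bibitem{Marker} A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. Competitive paging algorithms. \textit{Journal of Algorithms}, 12(4), 1991.

\bibitem{IKPP} S. Im, R. Kumar, A. Petety, and M. Purohit. Parsimonious learning-augmented caching. In \textit{ICML}, 2022.

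\bibitem{LV} T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. In \textit{ICML}, 2018.

\bibitem{MN} G. Moruz and A. Negoescu. Improved space bounds for strongly competitive randomized paging algorithms. In \textit{ICALP}, 2013.

\bibitem{RS} P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. \textit{IBM Journal of Research and Development}, 38(6), 1994.

\bibitem{Rohatgi} D. Rohatgi. Near-optimal bounds for online caching with machine learned advice. In \textit{SODA}, 2020.

\bibitem{SE} K. A. Sadek and M. Eli\'a\v{s}. Algorithms for caching and MTS with reduced number of predictions. arXiv:2404.06280.

\bibitem{Source} D. Skachkov, D. Ponomaryov, Y. Dorn, and A. Demin. Learning-augmented online caching: new upper bounds. arXiv:2410.01760.

\bibitem{Followup} D. Skachkov, D. Ponomaryov, Y. Dorn, and A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

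\bibitem{ST} D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. \textit{Communications of the ACM}, 28(2), 1985.

\bibitem{Stoeckl} M. Stoeckl. Streaming algorithms for the missing item finding problem. arXiv:2211.05170.

\bibitem{Wei} A. Wei. Better and simpler learning-augmented online caching. In \textit{APPROX/RANDOM}, 2020.

\end{thebibliography}

\end{document}
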